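\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{Theorem}{\sc Theorem}
\newtheorem{Proposition}[Theorem]{\sc Proposition}
\newtheorem{Lemma}[Theorem]{\sc Lemma}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\wK}{\widetilde{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\wto}{\rightharpoonup}
\newenvironment{Proof}{\noindent{\it Proof.}}{\hfill$\Box$\par\medskip}

\title{\bf A Short Proof of the Sofonea--Tarzia Convergence Theorems for
Penalized Quasivariational Inequalities and Their Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract.}
We study an elliptic quasivariational inequality in a Hilbert space. It involves
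a strongly monotone Lipschitz operator, a solution-dependent convex term subject
to a smallness condition, and a control which acts through a compact operator.
The constraint is relaxed by a monotone Lipschitz penalty. Sofonea and Tarzia
proved that the penalized states converge strongly when the controls converge
weakly and that, for suitably convergent and coercive costs, a subsequence of the
penalized optimal pairs tends to an optimal pair of the original problem. We give
a short proof of both theorems. A single inequality yields the boundedness of the
states, the feasibility of their weak limits and their strong convergence. No
pseudomonotonicity argument is needed, and three of the original hypotheses on
the convex term are dropped. The solvability of the limit control problem is
obtained as a conclusion. A stationary heat transfer problem serves as an
illustration.}

\section{Introduction}\label{s1}

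Unilateral constraints occur in many models of Contact Mechanics and heat
conduction, and they are often handled by penalization. A rigid obstacle is
replaced by a stiff one, or a prescribed temperature by a heat exchange law with
a large coefficient. When such a model is controlled, one needs to know whether
the optimal controls of the penalized model approximate those of the original
one. Classical references on variational inequalities and their approximation
are \cite{G,LS}.

We work in the setting of Sofonea and Tarzia \cite{ST}. Let $X$ and $Y$ be real
Hilbert spaces, and let $K\subset X$, $A:X\to X$, $j:X\times X\to\R$ and
$\pi:X\to Y$ be given. A control $f\in Y$ determines the state through the
following inequality.

\medskip\noindent{\bf Problem} $\cP$. {\it Find $u\in K$ such that}
\begin{equation}\label{P}
(Au,v-u)_X+j(u,v)-j(u,u)\ge(f,\pi v-\pi u)_Y\qquad\forall\,v\in K.
\end{equation}

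Let $\cV_{ad}$ be the set of pairs $(u,f)\in K\times Y$ which satisfy \eqref{P},
and let $\cL:X\times Y\to\R$ be a cost functional.

\medskip\noindent{\bf Problem} $\cQ$. {\it Find a pair $(u^*,f^*)$ which
minimizes $\cL$ on $\cV_{ad}$.}

\medskip
The penalized problems $\cP_n$ and $\cQ_n$ arise when $K$ is enlarged to a set
$\wK$, a term $\frac1{\lambda_n}G$ with $\lambda_n\to0$ is added to $A$, and
$\cL$ is replaced by $\cL_n$. The main results of \cite{ST} are Theorem 4, on the
convergence of the states, and Theorem 6, on the convergence of a subsequence of
optimal pairs. Their assumptions are recalled in Sections \ref{s2}--\ref{s4}.

The proof of the first result in \cite{ST} extracts a weak limit of the states
and shows that it lies in $K$, using the pseudomonotonicity of $G$. It then shows
that this limit solves \eqref{P}, using the pseudomonotonicity of $A$ and a weak
upper semicontinuity hypothesis on $j$. Weak convergence of the whole sequence
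and strong convergence follow in two further steps. The same plan is used for
penalty-based numerical methods in \cite{HS}. A later approach, for $\wK=X$, a
fixed right-hand side and a convex term independent of the solution, is given in
\cite[Corollary 13]{GOST}; see also \cite{BOST} for a hemivariational penalty. It
first proves strong convergence of subsequences to points of $K$, and then
identifies these points by a separately proved convergence criterion.

Our aim is to prove both theorems of \cite{ST} without the identification step.
The assumptions which make \eqref{P} uniquely solvable also allow one to exchange
the unknown and the test function. After this exchange, $A$ and the first
argument of $j$ are evaluated only at a fixed element. If this element is the
solution $u$ of Problem $\cP$, the resulting estimate gives strong convergence to
$u$ as soon as the weak limits are known to lie in $K$. The growth, second
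smallness and weak upper semicontinuity conditions on $j$, numbered
(2.10)--(2.12) in \cite{ST}, play no role.

The tools are classical. Exchanging the unknown and the test function, and then
moving along a segment, is Minty's device \cite{M}. Writing an inequality in
terms of a monotone function of two variables is the viewpoint of equilibrium
problems \cite{BO}. The plan of our convergence proof is that of the
Browder--Tikhonov regularization of monotone variational inequalities
\cite{B,XX}, which has counterparts for equilibrium problems \cite{CCR,DM}.
Indeed, after multiplication by $\lambda_n$, Problem $\cP_n$ is a regularization
of the variational inequality for $G$ on $\wK$. The passage to optimal pairs is
the usual argument for minimizers under $\Gamma$-convergence \cite{D}. Our
contribution is to observe that the whole of \eqref{P}, including the
solution-dependent term and the varying control, can serve as the regularizing
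term, and to write out the resulting proof. No result of the papers just
discussed is used.

The paper is organized as follows. Section \ref{s2} contains the assumptions,
three elementary inequalities and, for completeness, a proof of unique
solvability. The convergence of the states is proved in Section \ref{s3} and that
of the optimal pairs in Section \ref{s4}. Section \ref{s5} treats an example.

\section{Assumptions and preliminaries}\label{s2}

We write $\to$ for strong and $\wto$ for weak convergence. The data of Problem
$\cP$ are subject to the following conditions.
\begin{align}
&\ K\text{ is nonempty, closed and convex.}\label{K}\\[1mm]
&\left\{\begin{array}{l}
\text{There are $m,M>0$ such that, for all $u,v\in X$,}\\
(Au-Av,u-v)_X\ge m\|u-v\|_X^2,\quad \|Au-Av\|_X\le M\|u-v\|_X.
\end{array}\right.\label{A}\\[1mm]
&\left\{\begin{array}{l}
\text{(a) $j(\eta,\cdot)$ is convex and lower semicontinuous for each $\eta\in X$.}\\
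\text{(b) There is $\alpha\ge0$ such that, for all $\eta_1,\eta_2,v_1,v_2\in X$,}\\
\qquad j(\eta_1,v_2)-j(\eta_1,v_1)+j(\eta_2,v_1)-j(\eta_2,v_2)\\
\qquad\qquad\le\alpha\|\eta_1-\eta_2\|_X\|v_1-v_2\|_X.
\end{array}\right.\label{j}\\[1mm]
&\ c:=m-\alpha>0.\label{small}\\[1mm]
&\ \text{$\pi$ is linear and continuous, and $v_n\wto v$ in $X$ implies
$\pi v_n\to\pi v$ in $Y$.}\label{pi}
\end{align}

Besides Banach's fixed point theorem, we rely on the following textbook facts
about Hilbert spaces, see \cite{BC}. Bounded sequences have weakly convergent
subsequences, weakly convergent sequences are bounded, and closed convex sets are
weakly closed. A convex lower semicontinuous function $\varphi:X\to\R$ is weakly
lower semicontinuous and has a continuous affine minorant. Finally, for such a
function and each $x\in X$, there is exactly one $p\in K$ with
\begin{equation}\label{prox}
(p-x,v-p)_X+\varphi(v)-\varphi(p)\ge0\qquad\forall\,v\in K,
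\end{equation}
namely the minimizer of $\frac12\|\cdot-x\|_X^2+\varphi$ on $K$.

For $f\in Y$ and $u,v\in X$ we put
\[
F_f(u,v)=(Au,v-u)_X+j(u,v)-j(u,u)-(f,\pi v-\pi u)_Y.
\]
Thus $u\in K$ solves Problem $\cP$ if and only if $F_f(u,v)\ge0$ for all $v\in K$.

\begin{Lemma}\label{l1}
Assume \eqref{A}--\eqref{pi}. Let $v\in X$ and $f_n\wto f$ in $Y$. Then, with a
constant $C$ independent of $n$ and $w$,
\begin{align}
&F_f(v,w)+F_f(w,v)\le-c\,\|w-v\|_X^2\qquad\forall\,w\in X,\label{F1}\\
&F_{f_n}(v,w)\ge-C\,(1+\|w-v\|_X)\qquad\forall\,w\in X,\ n\in\N,\label{F2}\\
&w_n\wto w\ \text{ in }X\quad\Longrightarrow\quad
\liminf F_{f_n}(v,w_n)\ge F_f(v,w).\label{F3}
\end{align}
\end{Lemma}

\begin{Proof}
In \eqref{F1} the terms with $f$ cancel, whatever $f$ is. The terms with $A$ add
up to at most $-m\|w-v\|_X^2$, and those with $j$ to at most $\alpha\|w-v\|_X^2$,
by \eqref{j}(b) with $\eta_1=v_1=v$ and $\eta_2=v_2=w$. Inequality \eqref{F2}
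holds because $j(v,\cdot)$ has a continuous affine minorant and $\{f_n\}$ is
bounded. Property \eqref{F3} holds because $j(v,\cdot)$ is weakly lower
semicontinuous and the other terms converge, since $\pi w_n\to\pi w$.
\end{Proof}

The next result is known, see \cite[Theorem 1]{ST}. We prove it by the classical
contraction method of \cite{LS,G}.

\begin{Proposition}\label{p0}
Under assumptions \eqref{K}--\eqref{pi}, Problem $\cP$ has exactly one solution
for each $f\in Y$. We denote it by $Sf$.
\end{Proposition}

\begin{Proof}
We may suppose $M\ge m$. Let $\rho=c/M^2$ and, for $x\in X$, let $Tx$ be the
solution $p$ of \eqref{prox} with $\varphi=\rho F_f(x,\cdot)$. Since
$F_f(x,x)=0$, the fixed points of $T$ are precisely the solutions of Problem
$\cP$. Test the inequality for $Tx$ with $Ty$, test that for $Ty$ with $Tx$, and
add. With $d=Tx-Ty$, condition \eqref{j}(b) gives
\[
\|d\|_X^2\le(x-y-\rho(Ax-Ay),d)_X+\rho\alpha\|x-y\|_X\|d\|_X.
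\]
By \eqref{A} and the inequality $\sqrt s\le(1+s)/2$, it follows that
\[
\|d\|_X\le\Big(\sqrt{1-2\rho m+\rho^2M^2}+\rho\alpha\Big)\|x-y\|_X
\le\Big(1-\frac{c^2}{2M^2}\Big)\|x-y\|_X.
\]
Hence $T$ is a contraction and has exactly one fixed point.
\end{Proof}

\section{Convergence of the states}\label{s3}

Let $\wK\subset X$, $G:X\to X$ and $\{\lambda_n\}\subset\R$ satisfy the following
conditions.
\begin{align}
&\wK\text{ is closed and convex, and }K\subset\wK.\label{wK}\\
&G\text{ is monotone and Lipschitz continuous.}\label{G}\\
&\lambda_n>0\quad\text{for all }n\in\N.\label{lpos}
\end{align}
For a control $f_n\in Y$, the penalized inequality of \cite{ST} reads as follows
in our notation.

\medskip\noindent{\bf Problem} $\cP_n$. {\it Find $u_n\in\wK$ such that}
\begin{equation}\label{Pn}
F_{f_n}(u_n,v)+\frac1{\lambda_n}(Gu_n,v-u_n)_X\ge0\qquad\forall\,v\in\wK.
\end{equation}

\begin{Proposition}\label{p1}
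Under assumptions \eqref{K}--\eqref{pi} and \eqref{wK}--\eqref{lpos}, Problem
$\cP_n$ has exactly one solution for each $n\in\N$ and $f_n\in Y$. We denote it
by $S_nf_n$.
\end{Proposition}

\begin{Proof}
The operator $A+\frac1{\lambda_n}G$ satisfies \eqref{A} with the same $m$. Apply
Proposition \ref{p0} to this operator and the set $\wK$.
\end{Proof}

Two more conditions express that the penalty restores the constraint in the limit.
\begin{align}
&\ \lambda_n\to0.\label{l0}\\[1mm]
&\left\{\begin{array}{l}
\text{(a) $(Gw,z-w)_X\le0$ for all $w\in\wK$ and $z\in K$.}\\
\text{(b) If $w\in\wK$ and $(Gw,z-w)_X=0$ for all $z\in K$, then $w\in K$.}
\end{array}\right.\label{pen}
\end{align}

The following result contains \cite[Theorem 4]{ST}.

\begin{Theorem}\label{t1}
Assume \eqref{K}--\eqref{pi}, \eqref{wK}--\eqref{lpos}, \eqref{l0} and
\eqref{pen}. If $f_n\wto f$ in $Y$, then $S_nf_n\to Sf$ in $X$.
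\end{Theorem}

\begin{Proof}
Write $u_n=S_nf_n$ and $u=Sf$. By \eqref{Pn} and \eqref{F1}, applied with the
control $f_n$,
\begin{equation}\label{key}
c\,\|u_n-v\|_X^2+F_{f_n}(v,u_n)\le\frac1{\lambda_n}(Gu_n,v-u_n)_X
\qquad\forall\,v\in\wK.
\end{equation}
All three steps rest on this inequality.

\medskip\noindent i) {\it Boundedness.}
For $v=u$ the right-hand side of \eqref{key} is nonpositive, by \eqref{pen}(a).
Hence
\begin{equation}\label{est}
c\,\|u_n-u\|_X^2\le-F_{f_n}(u,u_n),
\end{equation}
and \eqref{F2} shows that $\{u_n\}$ is bounded. Let $\ell=\limsup\|u_n-u\|_X$,
and pass to a subsequence along which $\|u_n-u\|_X\to\ell$ and $u_n\wto w\in\wK$.

\medskip\noindent ii) {\it Feasibility of the weak limit.}
For $v\in\wK$, the monotonicity of $G$ and \eqref{key} give
\[
(Gv,v-u_n)_X\ge(Gu_n,v-u_n)_X\ge\lambda_nF_{f_n}(v,u_n).
\]
The numbers $F_{f_n}(v,u_n)$ are bounded below, by \eqref{F2}, so in the limit
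$(Gv,v-w)_X\ge0$. Take $v=w+t(z-w)$ with $z\in K$ and $0<t\le1$, divide by $t$
and let $t\to0$. This gives $(Gw,z-w)_X\ge0$ for all $z\in K$. Equality holds by
\eqref{pen}(a), and so $w\in K$ by \eqref{pen}(b).

\medskip\noindent iii) {\it Strong convergence.}
Since $u$ solves Problem $\cP$ and $w\in K$, we have $F_f(u,w)\ge0$. Now
\eqref{est} and \eqref{F3} give $c\,\ell^2\le-F_f(u,w)\le0$. As $\ell$ is the
upper limit along the whole sequence, $u_n\to u$.
\end{Proof}

In \cite{ST} it is assumed in addition that, for some $\beta,\gamma\ge0$,
\begin{equation}\label{x1}
j(\eta,v_1)-j(\eta,v_2)\le(\beta+\gamma\|\eta\|_X)\|v_1-v_2\|_X
\qquad\forall\,\eta,v_1,v_2\in X,
\end{equation}
that $m>\gamma$, and that $\eta_n\wto\eta$ and $w_n\wto w$ imply
\begin{equation}\label{x2}
\limsup\big(j(\eta_n,v)-j(\eta_n,w_n)\big)\le j(\eta,v)-j(\eta,w)
\qquad\forall\,v\in X.
\end{equation}
Conditions \eqref{x1} and \eqref{x2} do not follow from ours. For example, let
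$X$ be infinite-dimensional, let $A$ be the identity and let
$j(\eta,v)=\|v\|_X^2+\frac12\|\eta\|_X\|v\|_X$. Then \eqref{A}--\eqref{small}
hold with $m=1$ and $\alpha=\frac12$. However, \eqref{x1} fails for $\eta=0$, and
\eqref{x2} fails for an orthonormal sequence $\{\eta_n\}$, $w_n=0$ and $v\ne0$.

\section{Convergence of the optimal pairs}\label{s4}

As in \cite{ST}, the costs have the form
\begin{equation}\label{L}
\cL(u,f)=g(u)+h(f),\qquad\cL_n(u,f)=g_n(u)+h_n(f),\qquad g_n\ge0,
\end{equation}
with $g,g_n:X\to\R$ and $h,h_n:Y\to\R$. Let $\cV^n_{ad}$ be the set of pairs
$(u_n,f_n)\in\wK\times Y$ which satisfy \eqref{Pn}.

\medskip\noindent{\bf Problem} $\cQ_n$. {\it Find a pair $(u_n^*,f_n^*)$ which
minimizes $\cL_n$ on $\cV^n_{ad}$.}

\medskip
By Propositions \ref{p0} and \ref{p1}, Problems $\cQ$ and $\cQ_n$ amount to
minimizing on $Y$ the functions
\[
J(f)=g(Sf)+h(f),\qquad J_n(f)=g_n(S_nf)+h_n(f).
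\]
We first recover the existence result \cite[Proposition 5]{ST}. It is not needed
for the proof of Theorem \ref{t2}.

\begin{Proposition}\label{p2}
Assume \eqref{K}--\eqref{pi}, \eqref{wK}--\eqref{lpos} and \eqref{L}, and fix
$n\in\N$. If $g_n$ is continuous, $h_n$ is weakly sequentially lower
semicontinuous and $h_n(f)\to\infty$ as $\|f\|_Y\to\infty$, then Problem $\cQ_n$
has a solution.
\end{Proposition}

\begin{Proof}
Apply Theorem \ref{t1} with both sets equal to $\wK$, the fixed operator
$A+\frac1{\lambda_n}G$ in place of $A$, and zero penalty. It shows that $S_n$
carries weak convergence into strong convergence. So $J_n$ is weakly sequentially
lower semicontinuous. Since $J_n\ge h_n$, a minimizing sequence is bounded, and
the weak limit of a subsequence is a minimizer.
\end{Proof}

The costs are required to converge in the following sense.
\begin{align}
&v_n\to v\ \text{ in }X\quad\Longrightarrow\quad g_n(v_n)\to g(v).\label{q1}\\
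&f_n\wto f\ \text{ in }Y\quad\Longrightarrow\quad\liminf h_n(f_n)\ge h(f).\label{q2}\\
&\|f_n\|_Y\to\infty\quad\Longrightarrow\quad h_n(f_n)\to\infty.\label{q3}\\
&h_n(f)\to h(f)\qquad\forall\,f\in Y.\label{q4}
\end{align}

The following result contains \cite[Theorem 6]{ST}.

\begin{Theorem}\label{t2}
Assume \eqref{K}--\eqref{pi}, \eqref{wK}--\eqref{lpos}, \eqref{l0}, \eqref{pen}
and \eqref{L}--\eqref{q4}. For each $n\in\N$, let $(u_n^*,f_n^*)$ solve Problem
$\cQ_n$. Then there is a solution $(u^*,f^*)$ of Problem $\cQ$ such that, along a
subsequence,
\begin{equation}\label{conv}
f_n^*\wto f^*\ \text{ in }Y,\qquad u_n^*\to u^*\ \text{ in }X,\qquad
\cL_n(u_n^*,f_n^*)\to\cL(u^*,f^*).
\end{equation}
\end{Theorem}

\begin{Proof}
Theorem \ref{t1} and conditions \eqref{q1}--\eqref{q3} remain valid along
subsequences. To see this, fill in the missing terms with the limit or, in the
case of \eqref{q3}, with elements of norm $n$. Also, Theorem \ref{t1} for a
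constant sequence of controls, \eqref{q1} and \eqref{q4} give $J_n(f)\to J(f)$
for every $f\in Y$.

\medskip\noindent i) {\it Compactness.}
We have $h_n(f_n^*)\le J_n(f_n^*)\le J_n(0)\to J(0)$, so $\{f_n^*\}$ is bounded,
by \eqref{q3}. Pass to a subsequence with $f_n^*\wto f^*$. By Theorem \ref{t1},
$u_n^*=S_nf_n^*\to Sf^*=:u^*$.

\medskip\noindent ii) {\it Optimality.}
By \eqref{q1}, \eqref{q2} and the minimality of $f_n^*$, for every $f\in Y$,
\[
J(f^*)\le\liminf J_n(f_n^*)\le\limsup J_n(f_n^*)\le\lim J_n(f)=J(f).
\]
Thus $(u^*,f^*)$ solves Problem $\cQ$. The choice $f=f^*$ gives the last
convergence in \eqref{conv}.
\end{Proof}

\section{A stationary heat transfer problem}\label{s5}

Theorems \ref{t1} and \ref{t2} can replace their counterparts in both
applications of \cite{ST}. We check the hypotheses for the thermal model of
\cite[Section 6]{ST}.

Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain. Its boundary is
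split into disjoint measurable parts $\Gamma_1$, $\Gamma_2$, $\Gamma_3$, the
first of positive measure. We equip
$V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_1\}$ with the inner product
$(u,v)_V=\int_\Omega\nabla u\cdot\nabla v\,dx$. Given $b\in L^2(\Gamma_2)$ and
$q\in L^2(\Gamma_3)$, put
\[
\wK=\{v\in V:v\ge0\text{ a.e. in }\Omega\},\qquad
K=\{v\in\wK:v=b\text{ a.e. on }\Gamma_2\},
\]
\[
(Au,v)_V=(u,v)_V+\int_{\Gamma_3}qv\,da,\qquad
(Gu,v)_V=\int_{\Gamma_2}(u-b)v\,da.
\]
We take $X=V$, $Y=L^2(\Omega)$ and $j=0$, and let $\pi$ be the inclusion. For
positive weights $\omega,\delta,\omega_n,\delta_n$ and targets $\phi,\phi_n\in Y$,
the costs are
\[
\cL(u,f)=\omega\|u-\phi\|_Y^2+\delta\|f\|_Y^2,\qquad
\cL_n(u,f)=\omega_n\|u-\phi_n\|_Y^2+\delta_n\|f\|_Y^2.
\]
We denote the corresponding problems by $\cP^t$, $\cP^t_n$, $\cQ^t$ and $\cQ^t_n$.

\begin{Theorem}\label{t3}
In the setting above, assume that $K\ne\emptyset$ and $0<\lambda_n\to0$.

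\smallskip
{\rm a)} Problems $\cP^t$ and $\cP^t_n$ have unique solutions $u$ and $u_n$. If
$f_n\wto f$ in $L^2(\Omega)$, then $u_n\to u$ in $V$.

\smallskip
{\rm b)} Each Problem $\cQ^t_n$ has a solution. If $\omega_n\to\omega$,
$\delta_n\to\delta$ and $\phi_n\to\phi$ in $L^2(\Omega)$, then every sequence
$\{(u_n^*,f_n^*)\}$ of such solutions has a subsequence which converges strongly
in $V\times L^2(\Omega)$ to a solution of Problem $\cQ^t$.
\end{Theorem}

\begin{Proof}
a) The sets $K\subset\wK$ are closed and convex. Conditions
\eqref{A}--\eqref{small} hold with $m=M=1$ and $\alpha=0$, and \eqref{pi} follows
from Rellich's theorem. The operator $G$ is monotone, and it is Lipschitz
continuous by the trace inequality. For $w\in\wK$ and $z\in K$ we have
$(Gw,z-w)_V=-\int_{\Gamma_2}(w-b)^2\,da$, which gives \eqref{pen}. Now apply
Propositions \ref{p0}, \ref{p1} and Theorem \ref{t1}.

b) The quadratic costs satisfy the hypotheses of Proposition \ref{p2} and, when
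their data converge, conditions \eqref{q1}--\eqref{q4}. Theorem \ref{t2} provides
a subsequence which satisfies \eqref{conv}. Subtracting the convergent state
terms from the costs, we get $\delta_n\|f_n^*\|_Y^2\to\delta\|f^*\|_Y^2$. Since
$\delta_n\to\delta>0$, the norms of the controls converge to $\|f^*\|_Y$, and so
the weak convergence $f_n^*\wto f^*$ is strong.
\end{Proof}

Physically, $u$ is a temperature, $f$ is a heat source and $1/\lambda_n$ is the
heat transfer coefficient on $\Gamma_2$. Part a) says that a large coefficient
has nearly the same effect as prescribing the temperature $b$ on $\Gamma_2$. Part
b) says that, along a subsequence, the optimal sources for the heat exchange law
approach in mean square an optimal source for the prescribed temperature.

\begin{thebibliography}{99}

\bibitem{BOST} P. Bartman-Szwarc, A. Ochal, M. Sofonea and D.A. Tarzia, A new
penalty method for elliptic variational inequalities, {\it Discrete Contin. Dyn.
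Syst. Ser. B} (2025), doi:10.3934/dcdsb.2025021; see also arXiv:2409.16031.

\bibitem{BC} H.H. Bauschke and P.L. Combettes, {\it Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, Springer, New York, 2011.

\bibitem{BO} E. Blum and W. Oettli, From optimization and variational
inequalities to equilibrium problems, {\it Math. Student} {\bf 63} (1994),
123--145.

\bibitem{B} F.E. Browder, Existence and approximation of solutions of nonlinear
variational inequalities, {\it Proc. Natl. Acad. Sci. USA} {\bf 56} (1966),
1080--1086.

\bibitem{CCR} O. Chadli, Z. Chbani and H. Riahi, Equilibrium problems with
generalized monotone bifunctions and applications to variational inequalities,
{\it J. Optim. Theory Appl.} {\bf 105} (2000), 299--323.

\bibitem{D} G. Dal Maso, {\it An Introduction to $\Gamma$-Convergence},
Birkh\"auser, Boston, 1993.

\bibitem{DM} B.V. Dinh and L.D. Muu, On penalty and gap function methods for
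bilevel equilibrium problems, preprint, Optimization Online, 2011.

\bibitem{GOST} C. Gariboldi, A. Ochal, M. Sofonea and D.A. Tarzia, A convergence
criterion for elliptic variational inequalities, {\it Appl. Anal.} {\bf 103}
(2024), 1810--1830. Numbering as in arXiv:2309.04805.

\bibitem{G} R. Glowinski, {\it Numerical Methods for Nonlinear Variational
Problems}, Springer, New York, 1984.

\bibitem{HS} W. Han and M. Sofonea, Convergence analysis of penalty based
numerical methods for constrained inequality problems, {\it Numer. Math.}
{\bf 142} (2019), 917--940.

\bibitem{LS} J.-L. Lions and G. Stampacchia, Variational inequalities, {\it Comm.
Pure Appl. Math.} {\bf 20} (1967), 493--519.

\bibitem{M} G.J. Minty, Monotone (nonlinear) operators in Hilbert space,
{\it Duke Math. J.} {\bf 29} (1962), 341--346.

\bibitem{ST} M. Sofonea and D.A. Tarzia, Convergence results for optimal control
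problems governed by elliptic quasivariational inequalities, arXiv:2005.11788
(2020).

\bibitem{XX} X. Xu and H.-K. Xu, Regularization and iterative methods for
monotone variational inequalities, {\it Fixed Point Theory Appl.} {\bf 2010},
Article ID 765206.

\end{thebibliography}

\end{document}
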